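# K-Shortest Simple Paths in Õ(mn + Km) Expected Time for Directed Graphs with Polynomially Bounded Integer Lengths

Claude

*Autonomous unpublished manuscript*

Let $G$ be a directed graph with $n$ vertices, $m\ge n$ edges and nonnegative integer edge lengths of at most $c_{\max}$, and let $\Lambda=\log_2(2+nc_{\max})$. We show that the $K$ shortest simple $s$-$t$ paths can be found in $\tilde O(m(n+K)\Lambda^2)$ expected time, where $\tilde O$ hides powers of $\log n$. Likewise, the $\kappa$ simple paths whose lengths meet a given bound can be listed in $\tilde O(m(n+\kappa)\Lambda)$ expected time. Both algorithms are exact and always correct. For polynomially bounded lengths and $K\ge n$, they remove a factor of nearly $n$ from the bound that goes back to Yen, although they need more than linear space. We also give a deterministic $O(m)$-space algorithm for near-shortest paths with nonnegative real lengths. Its time per path, averaged over the choice of the length bound, is $O(m\log^2 n)$ on every graph.

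**Keywords:** simple paths; ranking; near-optimal solutions; offline dynamic algorithms

## 1. INTRODUCTION

We study two problems on simple (loopless) $s$-$t$ paths in a directed graph $G=(V,E)$, under the names given to them by Carlyle and Wood [7]. KSPR asks for the $K$ shortest such paths. NSPR asks for all those of length at most $L=(1+\epsilon)L_{\min}$, where $L_{\min}$ is the distance from $s$ to $t$.

The graph has no parallel edges, $t$ is reachable from $s$, and $c(P)$ denotes the length of $P$. Lengths are nonnegative integers unless we say otherwise. A machine word can hold a path length or a memory address.

Several neighboring problems cost about one graph search per path. This holds when loops are allowed [6], when there is no length bound [10], and when the graph is undirected [11]. KSPR and NSPR have cost about $n$ times as much. Yen's algorithm [18] solves up to $n$ shortest-path problems per path, and Gotthilf and Lewenstein [9] reduce the total time to $O(K(mn+n^2\log\log n))$. Carlyle and Wood solve NSPR in $O(m)$ space, again with $O(n)$ shortest-path problems per path (see also [14]), and they obtain KSPR by binary search on the bound.

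Better bounds are known in restricted settings. Roditty and Zwick [15] achieve $\tilde O(Km\sqrt n)$ for unit lengths, and matrix multiplication helps in dense graphs with small lengths [16]. Paths with at most $k$ edges can be listed with delay $O(km)$ [3]. Bernstein [4] obtains nearly linear time per path for approximate answers.

The factor $n$ has appeared hard to avoid. The case $K=2$ is already equivalent to all-pairs shortest paths under subcubic reductions [17], and in sparse graphs it is at least as hard as finding a shortest directed cycle [2]. Our main result (Theorems 3 and 4) is that this cost need not be paid again for every path. Up to logarithmic factors in $n$ and $c_{\max}$, the first $n$ paths together cost $mn$ in expectation, and each further path costs $m$.

Two ideas are involved. First, a deviation from a known path is difficult to detect only when it uses almost all of the remaining slack. A sequence of difficult deviations therefore shrinks the slack geometrically, and we can collect the difficult questions into logarithmically many batches. Second, each batch is a sequence of second-shortest-path queries in a graph whose changes are known in advance. We process $q$ such queries and changes in $\tilde O(m(n+q))$ expected time (Theorem 2). The closest earlier result is that of Agarwal and Ramachandran [1], who find second-shortest simple paths for all pairs of a *fixed* graph in $\tilde O(mn)$ time.

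Several tools are borrowed. The partition of paths by their deviations is due to Yen [18] and Lawler [12], and a reduction of KSPR to successive second-shortest-path problems appears in [15]. Our bisection of a path is close in spirit to [4]. The use of random priorities on shortest paths follows Bernstein and Karger [5], and divide-and-conquer over time is a standard offline technique (e.g., [8]).

Section 2 presents the bisection and the linear-space algorithm. Section 3 treats the offline problem. Section 4 combines the two to solve NSPR and KSPR, and Section 5 concludes.

## 2. FINDING DEVIATIONS BY BISECTION

A *solution* is a simple $s$-$t$ path of length at most $L$. A *stem* is a simple path that starts at $s$, and its *completions* are the simple $s$-$t$ paths that begin with it. One backward shortest-path computation in $G-A$ gives the length of a shortest completion of every one-edge extension of a stem $A$. We call this *branching at* $A$.

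A *detour* of a path $P$ runs from one vertex of $P$ to a later one, and has no edge and no interior vertex on $P$. We use the following observation repeatedly.

(∗) Let $P$ be a shortest completion of $A$, and let another completion $R$ first leave $P$ at $v$. Then some completion, no longer than $R$, differs from $P$ by a single detour starting at $v$.

Indeed, follow $R$ until it next meets $P$. This happens after $v$, because $R$ is simple. From there, follow $P$.

### 2.1. The Bisection

Let $P$ be a shortest completion of $A$, and let $v_0,\dots,v_p=t$ be its vertices from the end of $A$ onward. Given a slack $\sigma\ge0$, call position $i$ *open* if some completion of length at most $c(P)+\sigma$ first leaves $P$ at $v_i$.

Delete the vertices of $A$ other than $v_0$, and then those that cannot reach $t$. Let $d'$ denote distance to $t$ in what remains, and use the reduced lengths $c(x,y)+d'(y)-d'(x)\ge0$. Remove the edges of $P$. Split each $v_i$ into a source $v_i^+$, which keeps its outgoing edges, and a sink $v_i^-$, which keeps its incoming edges. By (∗), position $i$ is open exactly when some $v_j^-$ with $j>i$ is within distance $\sigma$ of $v_i^+$.

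For an interval $I=[l,r]$ of positions, let $E_I$ be the set of edges on walks of length at most $\sigma$ from $\{v_i^+:i\in I\}$ to $\{v_j^-:j>l\}$. If $J\subseteq I$, every such walk for $J$ is also one for $I$. Two runs of Dijkstra's algorithm inside $E_I$ therefore yield $E_J$, in $O(|E_I|\log n)$ time.

Start with $[0,p-1]$, and halve every interval $I$ with $E_I\neq\emptyset$ until single positions remain. Position $i$ is open exactly when $E_{\{i\}}\ne\emptyset$. There are at most $h=1+\lceil\log_2 n\rceil$ levels. Define the *waste* $\omega(\sigma)$ as the sum of $|E_I|$ over those intervals of the bisection that contain no open position.

**Lemma 1.** *If $k$ positions are open, the bisection finds them in $O((k+1)m\log^2n+\omega(\sigma)\log n)$ time. For every $\lambda>0$,*
$$\int_0^\lambda \omega(\sigma)\,d\sigma\le hm\lambda .$$

**Proof.** At most $kh$ intervals contain an open position, which gives the time bound.

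Fix an edge $e$. Let $a_i$ be the length of a shortest walk that starts at $v_i^+$ and ends with $e$. Let $b_i$ be the distance from the head of $e$ to $\{v_j^-:j>i\}$. The sequence $b_i$ is nondecreasing.

Given $I=[l,r]$, let $i\in I$ minimize $a_i$. If $e\in E_I$ but $i$ is not open, then
$$a_i+b_l\le\sigma<a_i+b_i\le a_i+b_r .$$
Because $a_i\ge0$, the values $\sigma\in[0,\lambda]$ that satisfy this have measure at most $\min(b_r,\lambda)-\min(b_l,\lambda)$. Over the disjoint intervals of one level, these differences sum to at most $\lambda$. Now sum over levels and edges. ∎

### 2.2. A Linear-Space Algorithm

Define **ANSPR2** recursively, starting from the stem $(s)$. Given $A$, it computes and prints a shortest completion $P$, with ties broken deterministically. It then finds the open positions for $\sigma=L-c(P)$ from left to right, and branches at each. It recurses on every stem that leaves $P$ there by one edge and extends to a solution. These stems partition the remaining solutions that begin with $A$, so each solution is printed once.

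The current stem contains all the stems of the suspended calls, so the recursion stack takes $O(n)$ space. The nested sets $E_I$ can be kept as prefixes of one array. We discard them when making a recursive call. On return, we recompute $P$, the branching, and the sets $E_I$ around the current position, in $O(m\log^2n)$ time.

Let $\tau(\delta)$ be the running time, and $\kappa(\delta)$ the number of solutions, when $L=L_{\min}+\delta$.

**Theorem 1.** *For nonnegative real lengths, **ANSPR2** solves NSPR in $O(m)$ space. For every $\delta_{\max}>0$,*
$$\frac1{\delta_{\max}}\int_0^{\delta_{\max}}\frac{\tau(\delta)}{\kappa(\delta)}\,d\delta=O(m\log^2n).$$

**Proof.** Apart from waste, the work is $O(m\log^2n)$ per solution. A path $P$ is printed exactly when $\delta\ge\delta_P:=c(P)-L_{\min}$. Its stem, and hence its waste function $\omega_P$, does not depend on $\delta$.

The nonincreasing function $1/\kappa$ on $[\delta_P,\delta_{\max}]$ is a nonnegative combination of indicators of initial subintervals. Lemma 1 therefore gives
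$$\int_{\delta_P}^{\delta_{\max}}\frac{\omega_P(\delta-\delta_P)}{\kappa(\delta)}\,d\delta\le hm\int_{\delta_P}^{\delta_{\max}}\frac{d\delta}{\kappa(\delta)} .$$
The right-hand sides sum to $hm\delta_{\max}$ over all $P$ with $\delta_P\le\delta_{\max}$. ∎

The theorem allows some bounds $L$ to be expensive. The remainder of the article handles every $L$.

## 3. SECOND-SHORTEST PATHS IN A CHANGING GRAPH

### 3.1. Avoiding the First Edge

Consider a fixed graph with positive lengths and a set $T$ of *terminals*. Assume that shortest paths starting or ending at a terminal are unique. Their subpaths are then unique as well. Write $\pi(x,y)$ for the shortest $x$-$y$ path and $d(x,y)$ for its length. The *excess* of an $x$-$y$ walk is its length minus $d(x,y)$.

For a vertex $y$, the paths $\pi(y,z)$ with $z\in T$ form a tree rooted at $y$. A *junction of $y$* is a vertex of this tree that is a terminal or has at least two children. The junctions cut the tree into $O(|T|)$ paths, which we call the *chains* of $y$. The next lemma finds the alternative routes that bypass a junction.

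**Lemma 2.** *In $\tilde O(|T|m)$ expected time, one can compute values $\alpha(u,z)\in[0,\infty]$, for all $z\in T$ and all $u\ne z$ that reach $z$, with these properties.*

*(a) If $\alpha(u,z)$ is finite, some $u$-$z$ walk of excess at most $\alpha(u,z)$ avoids the first edge of $\pi(u,z)$.*

*(b) Let $W=(y_0,\dots,y_k,y^*)$ be a simple path from $y_0=u$ whose first edge is not on $\pi(u,z)$. Suppose that every $\pi(y_i,z)$ contains $u$, while $\pi(y^*,z)$ exists and avoids $u$. Let $r$ be the first vertex of $\pi(u,z)$ on $\pi(y^*,z)$. If every $y_i$ has a junction on $\pi(u,r)$, ends included, then $\alpha(u,z)$ is at most the excess of $W\,\pi(y^*,z)$.*

**Proof.** Give the edges distinct priorities in uniformly random order. An edge of a path is a *forward record* if its priority exceeds that of every earlier edge. It is a *backward record* if its priority exceeds that of every later edge.

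A *state of $y$* is a pair $(e,v)$ such that

- $v$ is a junction of $y$, or the tail of a forward record of a chain of $y$, and
- $e$ is a backward record of $\pi(y,v)$.

For each state of $y$ we compute a value $g_{e,v}(y)$. It is the smallest value derivable from the following rules, or $\infty$ if there is none.

*Rule 1.* Let $z\in T$, and let $(y,y')$ be an edge not on $\pi(y,z)$ such that $y'$ reaches $z$. Let $r$ be the first common vertex of $\pi(y,z)$ and $\pi(y',z)$. Let $v$ be $z$ or the tail of a forward record of $\pi(r,z)$. For each state $(e,v)$ of $y$ with $e$ on $\pi(y,r)$,
$$g_{e,v}(y)\le c(y,y')+d(y',z)-d(y,z).$$

*Rule 2.* Let $(y,y')$ be an edge, and let $x$ lie on $\pi(y',v)$ but not on $\pi(y,v)$. If $(e,v)$ is a state of each of $y$, $y'$ and $x$, then
$$g_{e,v}(y)\le c(y,y')+d(y',v)-d(y,v)+g_{e,v}(x).$$

For each forward record $e$ of $\pi(u,z)$, let $v$ be the tail of the next forward record, or $z$ if there is none. Define $\alpha(u,z)$ as the least $g_{e,v}(u)$ over those of these pairs that are states of $u$, or as $\infty$ if none is.

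*Property (a).* We show the following by induction on derivations. For every edge $e'$ of $\pi(y,v)$ up to and including $e$, some $y$-$v$ walk of excess at most $g_{e,v}(y)$ avoids $e'$.

In both rules the edge $(y,y')$ is not on $\pi(y,v)$. For Rule 1, take that edge followed by $\pi(y',v)$. The same walk serves for Rule 2 unless $e'$ lies on $\pi(y',v)$. In that case $x$ precedes $e'$, because $x$ is not on $\pi(y,v)$. We then take $(y,y')$, the path $\pi(y',x)$, and the walk from $x$ supplied by induction.

To obtain (a), let $e'$ be the first edge of $\pi(u,z)$ and append $\pi(v,z)$.

*Property (b).* Let $e$ be the edge of highest priority on $\pi(u,r)$. It is a forward record of $\pi(u,z)$. Let $v$ be the vertex paired with it in the definition of $\alpha$. Then $v$ is at or after $r$, and $e$ has the highest priority on $\pi(u,v)$.

The pair $(e,v)$ is a state of every $y_i$. This is clear if $v=z$. Otherwise, consider the chain of $y_i$ that contains the edge of $\pi(u,z)$ leaving $v$. By hypothesis this chain starts on $\pi(u,v)$, so that edge is one of its forward records.

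Work in the tree of shortest paths into $z$, and use the corresponding nonnegative reduced lengths. Call $y_i$ *exposed* if no $y_j$ with $j>i$ is an ancestor of it. We claim that for exposed $y_i$, the value $g_{e,v}(y_i)$ is at most the reduced length of $W$ from $y_i$ onward.

For $i=k$, this is Rule 1 applied to $(y_k,y^*)$. For $i<k$, let $x$ be the highest ancestor of $y_{i+1}$ among $y_{i+1},\dots,y_k$, possibly $y_{i+1}$ itself. Then $x$ is exposed, and it is not an ancestor of $y_i$. Rule 2 and downward induction prove the claim. The vertex $u$ is exposed, so (b) follows.

*Running time.* Compute the shortest-path tree into each terminal. Equip it with doubling tables for level ancestors, lowest common ancestors and highest priorities on paths. Two paths $\pi(y,z)$ and $\pi(y,z')$ never meet again after parting, so binary search finds where they part. Sorting the terminals lexicographically by these paths thus gives the chains of $y$ in $\tilde O(|T|)$ time.

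The number of forward, or backward, records on a path is a sum of independent indicators with means $1,1/2,1/3,\dots$. With probability at least $1-n^{-10}$, each of the at most $n^2$ paths involved has $O(\log n)$ records. The remaining event contributes negligibly to the expected time. Hence each vertex has $\tilde O(|T|)$ states, and Rule 1 has $\tilde O(|T|m)$ applications. With each state we store a terminal whose tree contains $\pi(y,v)$.

For Rule 2, fix $(e,v)$ and let $Y$ be the set of vertices having this state. Sort $Y$ by the reversed paths $\pi(y,v)$, again comparing by binary search. The vertices whose paths contain a given $x$ now form an interval.

Run Dijkstra's algorithm from the values given by Rule 1. When $x$ is settled, relax and delete every remaining edge within $Y$ whose head is in the interval of $x$ and whose tail is not. A later $x$ could not improve that relaxation. A two-dimensional range tree reports and deletes these edges in polylogarithmic time each. The total time is nearly linear in $\sum_{y\in Y}(1+\mathrm{outdeg}(y))$, which sums to $\tilde O(|T|m)$ over all states. ∎

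Applying the lemma to the reversed graph gives values $\beta(z,w)$ for $z$-$w$ walks that avoid the *last* edge of $\pi(z,w)$.

### 3.2. Dividing the Sequence of Operations

Now suppose that a sequence of edge insertions, edge deletions and queries is given in advance. A query names two vertices and asks for the length of a second-shortest simple path between them in the current graph, or $\infty$ if there is none. We process blocks of at most $n$ operations separately.

Build a balanced binary tree whose leaves are the operations of a block. For a node $\nu$ spanning $f_\nu$ operations, let $G_\nu$ consist of the edges present after every one of them. At the root, let $T_\nu=V$. Elsewhere, let $T_\nu$ consist of the vertices named by the operations that the *parent* of $\nu$ spans. Then $\sum_\nu|T_\nu|=O(n\log n)$. An edge of $G_\nu$ is *new* if it is absent from the parent's graph. Both ends of a new edge lie in $T_\nu$.

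Replace each length $c(e)$ by $n^{10}c(e)+\xi_e$, where the $\xi_e$ are independent and uniform in $\{1,\dots,n^8\}$. The original answers are recovered by dividing by $n^{10}$ and rounding down. The isolation lemma [13] states that independent uniform weights from $\{1,\dots,N\}$ on $M$ elements give any fixed nonempty set family a unique lightest member with probability at least $1-M/N$. So, with probability at least $1/2$, all shortest paths in all the graphs $G_\nu$ are unique. We compute the trees into and out of every terminal at every node, and redraw the $\xi_e$ if a tie appears.

Let $Q$ be the shortest path of a query below $\nu$. Its *pieces* at $\nu$ are its maximal subpaths in $G_\nu$ that have at least one edge. Each piece is a shortest path $S=\pi(a,b)$ of $G_\nu$ with $a,b\in T_\nu$. We identify equal pieces of different queries. Removing the new edges from $S$ leaves pieces at the parent, which we call the *parts* of $S$.

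The algorithm makes numerical *offers* to pieces. An offer to $S$ is *valid* if it is infinite, or if some $a$-$b$ walk in $G_\nu$ misses an edge of $S$ and has excess at most the offer. The answer to a query is $c(Q)$ plus the least offer made to any of its pieces.

Each node also holds a set of *pairs* $(S,z)$, each asking whether the vertex $z$ lies on a good detour of $S$. A query leaf holds $(Q,z)$ for all $z\in V$. Nodes are processed from the leaves upward, as follows.

1. Compute $\alpha$ and $\beta$ for $G_\nu$ and $T_\nu$. To each piece $S=\pi(a,b)$, offer $\alpha(u,b)$ for every $u\ne b$ on $S$.

2. Discard a pair $(S,z)$ if $z$ lies on $S$ or on no $a$-$b$ walk. For each other pair, $\pi(a,z)$ meets $S$ in a prefix $S[a,\ell]$, and $\pi(z,b)$ meets $S$ in a suffix $S[j,b]$. Put $\theta=d(a,z)+d(z,b)-d(a,b)$. Vertices of $S$ are compared by their order along $S$.

3. If $\ell<j$, offer $\theta$ to $S$ and discard the pair.

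4. If $j\le\ell$ and $z\in T_\nu$, offer
$$\theta+\min\{\alpha'(u)+\beta'(w):\ u,w\in S,\ u\le\ell,\ w\ge j,\ u<w\}.\tag{1}$$
Here $\alpha'(\ell)=\beta'(j)=0$. Otherwise $\alpha'(u)=\alpha(u,z)$ and $\beta'(w)=\beta(z,w)$.

5. If $j\le\ell$ and $\nu$ is not the root, pass to the parent the pair $(S',z)$ for every part $S'$ of $S$ that starts at or before $\ell$. Duplicates are merged.

**Theorem 2.** *Let a directed graph have $n$ vertices, nonnegative integer lengths, and at most $m$ edges at any time, where $m\ge n$. Any sequence of $q$ edge insertions, edge deletions and second-shortest-simple-path queries, given in advance, can be processed exactly in $\tilde O(m(n+q))$ expected time.*

**Proof.** For $u\neq b$ on a piece $S$, let $e_u$ be the edge of $S$ leaving $u$.

*All offers are valid.* For Step 1 this follows from Lemma 2(a). In Step 3, the walk $\pi(a,z)\pi(z,b)$ misses $e_\ell$.

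Consider a finite term of (1). There is an $a$-$z$ walk $W_1$ of excess at most $\alpha'(u)$ that avoids $e_u$. There is also a $z$-$b$ walk $W_2$ of excess at most $\beta'(w)$ that avoids the edge of $S$ entering $w$. If $W_1$ visits a vertex of $S$ after $u$, continue from that vertex along $S$. The resulting walk misses $e_u$ and is no longer than $W_1W_2$. Otherwise $W_1W_2$ itself misses the edge entering $w$.

Substituting such a walk into $Q$ gives a walk that misses an edge of $Q$, and it therefore contains a different simple path. So no answer is too small.

*Some offer is optimal.* By (∗), a second-shortest path is obtained from $Q$ by one detour $D$, say from $u$ to $w$. Let $\gamma$ be the excess of that path. Let $\nu$ be the highest ancestor of the query, possibly its leaf, whose graph contains both $D$ and $Q[u,w]$.

At each node from the leaf to $\nu$, let $S=\pi(a,b)$ denote the piece containing $Q[u,w]$. Every $a$-$b$ walk that misses an edge of $S$ has excess at least $\gamma$. Together with uniqueness, this implies:

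(†) If $y$ lies on $D$ and $\pi(y,b)$ avoids $u$, then $\pi(y,b)=D[y,w]\,S[w,b]$.

Either $\nu$ is the root, or $D\cup Q[u,w]$ contains a new edge. Hence one of two cases applies.

*Case 1: a vertex of $T_\nu$ lies on $Q[u,w]$.* At $\nu$, let $y^*$ be the first vertex of $D$ such that $\pi(y^*,b)$ avoids $u$. Apply Lemma 2(b) with target $b$ and $W=D[u,y^*]$. By (†) we have $r=w$, and the terminal on $Q[u,w]$ is a junction of every $y_i$. Thus $\alpha(u,b)\le\gamma$, and Step 1 offers this value.

*Case 2: a vertex $z\in T_\nu$ is interior to $D$.* At every node from the leaf to $\nu$ we have $u\le\ell$. Otherwise $\pi(a,z)\,D[z,w]\,S[w,b]$ would miss $e_u$ and, by uniqueness, have excess less than $\gamma$. Symmetrically, $w\ge j$.

It follows that the pair $(S,z)$ is passed all the way to $\nu$ and reaches Step 4 there, unless Step 3 first offers some $\theta\le\gamma$. So assume it reaches Step 4 at $\nu$. We have
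$$\gamma=\theta+\operatorname{excess}(S[a,u]\,D[u,z])+\operatorname{excess}(D[z,w]\,S[w,b]).$$
By symmetry, it suffices to bound $\alpha'(u)$ by the first of these excesses. This is trivial if $u=\ell$, so let $u<\ell$. Then $\pi(u,z)$ begins with $e_u$.

Let $y^*$ be the first vertex of $D[u,z]$ such that $\pi(y^*,z)$ avoids $u$. Put $W=D[u,y^*]$, and define $y_i$ and $r$ as in Lemma 2(b). We check that $\ell$ is the junction which that lemma requires.

First, $r$ does not lie on $S$. If it did, the walk $S[a,u]\,W\,\pi(y^*,r)\,S[r,b]$ would miss $e_u$. Its excess would be less than $\gamma$, because $z\notin S$ gives $d(r,b)<d(r,z)+d(z,b)$. Therefore $\ell$ lies on $\pi(u,r)$.

Second, every $\pi(y_i,b)$ contains $u$. Otherwise (†) would give $\pi(y_i,z)=D[y_i,z]$, which avoids $u$, contrary to the choice of $y^*$. So $\pi(y_i,b)$ and $\pi(y_i,z)$ both pass through $u$ and run together as far as $\ell$. There they part, unless $\ell$ is the terminal $b$. In either event $\ell$ is a junction of $y_i$.

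Lemma 2(b) now gives the required bound, and the offer (1) is at most $\gamma$.

*Running time.* The pieces at $\nu$ have at most $nf_\nu$ edges in total. With Lemma 2, Step 1 therefore costs $\tilde O(mn)$ per block.

Fix $z$ and $\nu$, and consider Step 5. Each pair passes at most one part containing its vertex $\ell$. Any other part that it passes ends before $\ell$. Such a part starts at a terminal $x$, and it is the section of $\pi(x,z)$ preceding the first new edge. It is thus determined by $x$, whichever pair produced it.

So, for this $z$, the node passes at most $|T_\nu|$ more pairs than it holds. By induction, $\nu$ holds $O(f_\nu\log n)$ pairs for each $z$, and a block has $O(n^2\log^2n)$ pairs in all.

To avoid generating too many duplicates, process the pairs of $z$ in increasing order of $d(\ell,z)=d(a,z)-d(a,\ell)$. Starting from $a$, scan the parts that end before $\ell$ and flag their first vertices. Stop at the first vertex $x$ that is already flagged. An earlier piece followed $\pi(x,z)$ at least as far as the present one, so the remaining parts have already been passed.

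The vertices $\ell$ and $j$ are lowest common ancestors in the trees of $a$ and $b$. Finally, the minimum in (1) is the least of
$$\min_{u<j}\alpha(u,z),\qquad \min_{w>\ell}\beta(z,w),\qquad \min_{j\le u<w\le\ell}\big(\alpha(u,z)+\beta(z,w)\big).$$
Each ranges over a path in one of the two shortest-path trees of $z$. Doubling tables that store the least $\alpha$, the least $\beta$ and the least ordered sum evaluate them in $O(\log n)$ time. Building the tables takes $O(n\log n)$ time per terminal. A block therefore takes $\tilde O(mn)$ expected time. ∎

## 4. SOLVING THE NEAR-SHORTEST AND K-SHORTEST-PATHS PROBLEMS

### 4.1. Finding All Exits

Let $F$ be the set of all simple $s$-$t$ paths of length at most $L'$, where $L_{\min}\le L'\le L$. Store $F$ as a trie, whose nodes are the prefixes of its paths. An *exit* of $F$ is a stem that leaves the trie by its last edge and extends to a solution. Every solution outside $F$ begins with exactly one exit.

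The usual way to search for exits deletes an entire prefix, which would change the graph too much for Theorem 2. We instead alter the graph only where solutions are known to diverge.

**Lemma 3.** *Given $F$ and $K>|F|$, one can find either all exits of $F$, or $K$ solutions, in $\tilde O(m(n+K))$ expected time.*

**Proof.** The *owner* of a trie node is the shortest path of $F$ through it, with ties broken in a fixed order. It is a shortest completion of that node. The nodes that a path owns form a final segment of it.

Call a detour of $P=(v_0,\dots,v_p)\in F$ *short* if using it yields a solution. By (∗), if an exit leaves the trie at some node, then the owner has a short detour starting there.

Initially, *mark* the trie nodes that have two or more children. Every later mark will be the start of a short detour, and so will give a solution that leaves the trie at that node. These solutions are distinct, so we stop if $K$ marks are added.

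To *cut* $P$ at position $k$, mark every position $i<k$ from which a short detour leads to a position $j>k$. This takes one backward run of Dijkstra's algorithm. Each $v_j$ with $j>k$ starts with the label $c(P[v_j,t])$, and the search never passes through a vertex of $P$.

Let $G_P$ be obtained from $G$ by deleting, at each marked position of $P$, all outgoing edges except the one on $P$. Any other simple $s$-$t$ path of $G_P$ first leaves $P$ at an unmarked node, so it is not in $F$. Hence $P$ is a shortest path of $G_P$.

First cut each $P$ at the first position $l$ that it owns. If $l<p$, make the interval $[l,p]$ *active*. Then proceed in rounds. For each active interval $[l,r]$, ask whether the second-shortest simple $v_l$-$v_r$ path of $G_P$ has length at most $c(P[v_l,v_r])+L-c(P)$. Once all questions of the round are answered, retire these intervals as follows.

- If the answer is no, do nothing further.
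- If it is yes and $r=l+1$, mark position $l$.
- If it is yes and $r>l+1$, cut at the midpoint $k$, and activate $[l,k]$ and $[k,r]$.

We claim that the answer is yes exactly when a short detour runs from an unmarked position $i$ to a position $j$ with $l\le i<j\le r$. Such a detour lies in $G_P$, so it forces the answer yes.

Conversely, suppose that the answer is yes. Then some $v_l$-$v_r$ path of $G_P$ within the bound misses an edge $(v_k,v_{k+1})$, where $l\le k<r$. Let $v_j$ be its first vertex on $P$ with $j>k$, and let $v_i$ be its previous vertex on $P$. The section between them is a detour, and it is short because $P$ is shortest in $G_P$. Position $i$ is unmarked, because the detour lies in $G_P$. We have already cut at $l$, and also at $r$ unless $r=p$. Hence $i\ge l$ and $j\le r$, which proves the claim.

Thus a short detour from an owned position stays inside an active interval until its start is marked. After $O(\log n)$ rounds, all such starts are marked. Branching at the marked nodes then gives all exits.

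If a round has more than $K$ affirmative answers, we retain only $K$ of those intervals. By the claim, the intervals retained on the last such occasion yield $K$ distinct added marks, and we stop with $K$ solutions. Every round therefore has $O(K)$ questions, cuts and marks.

It remains to answer the questions of a round. Split each vertex $x$ into a zero-length edge $(x_{\rm in},x_{\rm out})$, and traverse the trie depth-first. On leaving a marked node along $(x,y)$, delete $(x_{\rm in},x_{\rm out})$ and insert $(x_{\rm in},y_{\rm in})$ with length $c(x,y)$. Undo both changes on return. At the leaf $P$ the graph represents $G_P$, and we pose its questions there. The marked nodes have $O(K)$ children in total, so this sequence has $O(K)$ operations. Theorem 2 completes the proof. ∎

### 4.2. Near-Shortest Paths

We may assume that $L$ is an integer with $L_{\min}\le L\le nc_{\max}$. The following algorithm approaches $L$ in stages, halving the remaining distance each time.

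**Algorithm ANSPR3**
DESCRIPTION: Solves NSPR, with a limit on the size of the output.
INPUT: $G$, $s$, $t$, integer lengths $\mathbf c\ge\mathbf 0$, a bound $L$, and a limit $K$.
OUTPUT: All solutions if there are fewer than $K$; otherwise, $K$ solutions.

```
F ← ∅;  X ← {(s)};
Δ ← the largest power of 2 that is at most L + 1 − Lmin;
repeat {                                      /* one stage */
   while( X is not empty ){
      remove a stem A from X;
      P ← a shortest completion of A;
      if( c(P) ≤ L + 1 − Δ ){
         add P to F;
         draw B uniformly from {L + 1 − Δ, ..., L};
         find the open positions of P for σ = B − c(P);    /* Lemma 1 */
         branch at each, and add to X every stem that leaves P there
            by one edge and extends to a solution;
      }
   }
   if( Δ = 1 ) return F;
   X ← the exits of F;                                     /* Lemma 3 */
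   Δ ← Δ/2;
}
```

The stems that appear in $X$ during a stage yield distinct solutions, none of which was in $F$ when the stage began. We halt as soon as these solutions and that initial set $F$ number at least $K$, or when Lemma 3 returns $K$ solutions.

**Theorem 3.** *For nonnegative integer lengths, **ANSPR3** is always correct and runs in $\tilde O(m(n+K)\Lambda)$ expected time. An instance of NSPR with $\kappa$ solutions can be solved in $\tilde O(m(n+\kappa)\Lambda)$ expected time.*

**Proof.** We claim that each stage begins with $F$ equal to the set of paths of length at most $L+1-2\Delta$, and with every other solution extending exactly one stem of $X$. This holds initially.

Let $R\notin F$ be a path with $c(R)\le L+1-\Delta$. When the stem that $R$ extends is removed, its shortest completion $P$ is added to $F$. If $P\ne R$, then $R$ leaves $P$ at an open position, because $c(R)\le B$. A longer prefix of $R$ therefore enters $X$. Eventually $R$ itself is added.

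Lemma 3 then restores the claim for the next stage. When $\Delta=1$, the stage ends with all solutions in $F$.

A stage performs at most $K$ bisections. Each open position creates a stem, so the bisections find at most $K+n$ open positions in all. Every path added in the stage satisfies $c(P)>L+1-2\Delta$. Its slack $\sigma$ is therefore uniform on $\Delta$ consecutive integers in $[0,2\Delta-1]$. For integer lengths, $\omega(\sigma)=\omega(\lfloor\sigma\rfloor)$, so Lemma 1 bounds the expected waste by $2hm$ per bisection.

Together with Lemma 3, a stage takes $\tilde O(m(n+K))$ expected time, and there are $O(\Lambda)$ stages. To solve NSPR without knowing $\kappa$, use the limits $K=n,2n,4n,\dots$ until fewer than $K$ solutions are returned. ∎

### 4.3. K-Shortest Paths

We now apply the binary search of Carlyle and Wood [7].

**Theorem 4.** *In a directed graph with nonnegative integer lengths, the $K$ shortest simple $s$-$t$ paths can be listed in order of length in $\tilde O(m(n+K)\Lambda^2)$ expected time. The output is always correct. For polynomially bounded lengths, the expected time is $\tilde O(mn+Km)$.*

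**Proof.** If **ANSPR3** returns fewer than $K$ paths for $L=nc_{\max}$, these are all the simple $s$-$t$ paths. Otherwise, $O(\Lambda)$ calls find the least integer $L$ for which it returns $K$ paths.

The call for $L-1$, which is needed only if $L>L_{\min}$, returns all shorter paths. The output for $L$ contains enough paths of length exactly $L$ to bring the total to $K$. Radix sorting puts them in order. ∎

### 4.4. Extensions

Negative integer lengths are allowed if there is no negative cycle, with $c_{\max}$ taken to be the largest absolute length. One Bellman–Ford computation, in $O(mn)$ time, gives integer potentials that make all lengths nonnegative. This shifts every $s$-$t$ path length by the same amount and increases $\Lambda$ by at most a constant factor.

Splitting a vertex into a source and a sink gives the same time bound for the $K$ shortest simple cycles through that vertex.

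## 5. CONCLUSIONS

For directed graphs with polynomially bounded integer lengths, both KSPR and NSPR can be solved in $\tilde O(m)$ expected amortized time per path, plus $\tilde O(mn)$ in total. Removing the $mn$ term would give a nearly linear algorithm for the shortest directed cycle with such lengths [2].

These results have limits. They bound the total time rather than the delay between outputs. Their logarithmic factors are large, and we report no computational tests. The stages of **ANSPR3** rely on integer lengths, and the algorithm stores the paths it finds. **ANSPR2** accepts real lengths and keeps the $O(m)$ space of [7], but its guarantee is an average over the length bound. We do not know whether nearly linear amortized time per path, for every bound, can be achieved in linear space.
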